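# Sharp Convergence Rates for the Grouped Network Autoregression with an Over-specified Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the grouped network vector autoregression of Zhu, Xu and Fan, parameters and latent memberships are fitted jointly by least squares, possibly with too many groups. For $N$ nodes of out-degree $n$ observed over $T$ periods, the known error bound is $n^2(n+\log N)^2/T$. We show that the mean squared error of the autoregression matrix is $O(1/T)$ on every network. With group intercepts, the membership and fixed-effect errors are $O(n/T)$. An explicit model attains all three rates. In that model, least squares mislabels heavily followed nodes in order to fit the noise of their followers. On sparse networks without such nodes, the membership error is exponentially small despite the over-specification. At the true number of groups, which an information criterion selects consistently, it is exponentially small on every network, with an exponent of minimax order.

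## 1 Introduction

Network autoregressions (Zhu et al., 2017) describe many time series with few parameters by using an observed network. Latent groups let them accommodate nodes that behave differently. The number of groups is rarely known, so it matters how much accuracy is lost by fitting too many.

Let $a_{ij}=1$ if node $i$ follows node $j\ne i$, and $a_{ij}=0$ otherwise. Put $n_i=\max(1,\sum_j a_{ij})$ and $w_{ij}=a_{ij}/n_i$. Each node has a covariate $z_i\in\mathbb R^p$ with first entry 1, and a latent label $g_i$. The GNAR model of Zhu, Xu and Fan (2022), hereafter ZXF, is

$$Y_{it}=\sum_{j=1}^N\beta_{g_ig_j}w_{ij}Y_{j(t-1)}+\nu_{g_i}Y_{i(t-1)}+z_i^\top\zeta_{g_i}+\varepsilon_{it}.\tag{1.1}$$

Suppose that there are $G_0$ groups and that $G\ge G_0$ are fitted. Theorem 1 of ZXF bounds the parameter and membership errors by

$$O_p\{n_{up}^2(\bar n+\log N)^2/T\},\tag{1.2}$$

with a further term $N^{-1+\varepsilon_z}$ for memberships and fixed effects. Here $\bar n$ is the root mean square out-degree, $\varepsilon_z<1$ comes from a covariate condition, and $n_{up}$ is the least $m\ge1$ with $N^{-1}\#\{i:n_i>m\}\le m^2(\bar n+\log N)^2/T$. This paper replaces (1.2) by sharp rates for the same estimator.

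### 1.1 Comparison to existing works

For panels without network effects, Liu et al. (2020) show that surplus groups may split true groups but asymptotically do not mix them. Over-specification has also been studied for network Hawkes processes (Fang et al., 2020) and multi-relational autoregressions (Ren et al., 2024). In the latter, a network coefficient depends only on the label of the responding node. In (1.1), a label also enters the equations of all followers, and we show that this changes the worst-case membership error.

The closest recent work is Andreou, Baek and Pipiras (2027). They treat (1.1) with Gaussian noise and no fixed effects on a sparse, possibly unknown network. They give exponential bounds on the probability of incorrect recovery and, for a known network, bound the expected fraction of misgrouped nodes. Their theory excludes over-specification. Our Theorem 4(a) concerns the same correctly specified problem with a known network, but allows sub-Gaussian noise, fixed effects and dense networks. For $G>G_0$ in (1.1), we know of no earlier improvement on (1.2) and no matching lower bound.

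Several tools are borrowed. We use the self-normalized inequality of Abbasi-Yadkori et al. (2011), the small-ball method (Mendelson, 2015; Simchowitz et al., 2018), and the offset form of the least squares inequality (Liang et al., 2015). Paying $N\log G$ for unknown labels is familiar from Gao et al. (2015), and counting labelings by Hamming distance from Zhang and Zhou (2016).

### 1.2 Main Contributions and Organization

The table summarizes the comparison when $p=1$ and all out-degrees equal $n$.

| | ZXF | This paper |
|---|---|---|
| Autoregression matrix, $G\ge G_0$ | $n^2(n+\log N)^2/T$ | $1/T$ |
| Memberships and fixed effects, $G\ge G_0$ | $n^2(n+\log N)^2/T+1/N$ | $n/T$ |
| Exact recovery, $G=G_0$ | $T\gg n^6(n+\log N)^2$, after refinement | $T\ge Cn\log N$ |

Section 2 gives the first two rates and shows that they are attained. Section 3 identifies conditions under which the membership error is exponentially small. Section 4 lists what remains open. All proofs are in the Appendix.

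**Notations.** Write $[G]=\{1,\dots,G\}$, $\mathcal N_i=\{j:a_{ij}=1\}$, $n_{\max}=\max_i n_i$ and $\theta_g=(\nu_g,\zeta_g^\top)^\top$. A superscript 0 marks true values. Positive constants $c,C$ may change between lines. They depend on the numbers of groups, on $p$ and on the constants in the assumed conditions, but never on $N$, $T$ or the network.

## 2 Model Estimation

In vector form, (1.1) reads $y_t=By_{t-1}+\mu+\varepsilon_t$, where $B_{ii}=\nu_{g_i}$, $B_{ij}=w_{ij}\beta_{g_ig_j}$ for $j\neq i$, and $\mu_i=z_i^\top\zeta_{g_i}$. The estimator $(\hat\theta,\hat\beta,\hat{\mathbb G})$ is any measurable minimizer of

$$Q(\theta,\beta,\mathbb G)=\frac1{NT}\sum_{t=1}^T\|y_t-By_{t-1}-\mu\|^2,\qquad \mathbb G=(g_1,\dots,g_N)\in[G]^N.$$

Following ZXF, we match each fitted group to the true group most frequent in it. The membership error is then

$$\hat\varrho_{NT}=\min_{\chi:[G]\to[G_0]}N^{-1}\#\{i:\chi(\hat g_i)\ne g_i^0\}.$$

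### 2.1 Conditions for Estimation Consistency

**Condition 1 (Distribution).** The $\varepsilon_{it}$ are i.i.d. with mean zero, variance $\sigma^2>0$ and $Ee^{u\varepsilon_{it}}\le e^{\sigma_1^2u^2/2}$ for all $u$. The $z_i$ are nonrandom and uniformly bounded. The data $y_0,\dots,y_T$ come from the stationary solution.

**Condition 2 (True Parameters).** (a) $|\beta^0_{gg'}|+|\nu_g^0|\le\rho<1$ for all $g,g'$. (b) $\|\theta_g^0-\theta_{g'}^0\|^2\ge c_0>0$ for $g\ne g'$.

**Condition 3 (Parameter Space).** The true parameters have entries in $[-R,R]$, and $Q$ is minimized over parameters with entries in $[-R,R]$.

These correspond to Conditions 1, 2 and 4 of ZXF. In place of their conditions on the network and the covariate design, our bounds use

$$\psi(m)=\sup_{\|v\|=1}\frac1N\#\{i:n_i>m(z_i^\top v)^2\},\qquad r_{NT}=\inf_{m\ge1}\Big\{\frac mT+\psi(m)\Big\}.$$

When $p=1$, $\psi(m)$ is the fraction of out-degrees above $m$, so $r_{NT}\le n_{\max}/T$.

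### 2.2 Convergence Rates with an Over-specified $G$

**Theorem 1.** *Assume Conditions 1–3 and fix $G\ge G_0$. For all $N$, $T$ and every network:*

*(a) $E\hat\varrho_{NT}\le Cr_{NT}$. If $|\nu_g^0-\nu_{g'}^0|\ge c_0$ for all $g\ne g'$, then $E\hat\varrho_{NT}\le C/T$.*

*(b) $E\{N^{-1}\sum_i|\hat\nu_{\hat g_i}-\nu^0_{g_i^0}|^2+N^{-1}\|\hat B-B^0\|_F^2\}\le C/T$.*

*(c) $E\{N^{-1}\sum_i\|\hat\zeta_{\hat g_i}-\zeta^0_{g_i^0}\|^2\}\le Cr_{NT}$.*

The proof is given in Appendix A.2.

Theorem 1 implies Theorem 1 of ZXF. Their Condition 5 requires the average of $z_iz_i^\top$ to have least eigenvalue at least $\tau_{\min}$ over every subset of a true group with at least $c_0N^{\varepsilon_z}$ nodes. Hence fewer than $c_0N^{\varepsilon_z}$ nodes per group can have $(z_i^\top v)^2<\tau_{\min}/2$. Taking $m=2n_{up}/\tau_{\min}$ gives

$$r_{NT}\le Cn_{up}/T+N^{-1}\#\{i:n_i>n_{up}\}+CN^{-1+\varepsilon_z},$$

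which is at most a constant times their rate. Moreover, consistency no longer requires any relation between $T$ and $N$.

**Remark 1.** With bounded covariates, Condition 5 of ZXF can hold as $N\to\infty$ only if $p=1$. Suppose $p\ge2$. For any $\delta>0$, some interval $[u,u+\delta]$ contains the second covariate of order $N$ members of the largest group. Testing their Gram matrix in the direction $(-u,1,0,\dots,0)$ gives $\tau_{\min}\le\delta^2$.

Theorem 1 does cover continuous covariates. Suppose that, for all unit $v$ and $u>0$, at most a fraction $C(u+N^{-1/2})$ of the nodes have $|z_i^\top v|\le u$. Then $m=n_{\max}^{1/3}T^{2/3}$ gives $r_{NT}\le C\{(n_{\max}/T)^{1/3}+N^{-1/2}\}$.

### 2.3 Sharpness of the Rates

Results for panels might suggest that the polynomial rate in Theorem 1(a) is an artifact of the proof. The next theorem shows that it is attained.

**Theorem 2.** *Fix $G\ge33$. Let $T\to\infty$, $N/T\to\infty$ and $G\le n\le T$. There are Gaussian models satisfying Conditions 1–3, with $G_0=2$, $p=1$, $n_{\max}=n$ and all in-degrees $O(T)$, for which eventually, with probability at least $1/2$,*

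$$\hat\varrho_{NT}\ge\frac{cn}T,\qquad \frac1N\|\hat B-B^0\|_F^2\ge\frac cT,\qquad \frac1N\sum_i|\hat\zeta_{\hat g_i}-\zeta^0_{g_i^0}|^2\ge\frac{cn}T.$$

*In these models, all node and edge proportions in Condition 3 of ZXF are bounded away from zero.*

The proof is given in Appendix A.3.

The construction has about $Nn/T$ hubs, each with about $T/n$ followers. Mislabeling a hub costs order $T/n$ in its own equation. However, different labels on the hubs give their followers more regressors with which to fit noise, and this gain is larger.

**Remark 2.** The parameter rate $1/T$ is already exact with one surplus group. For $p=1$, any $G>G_0$ and any network with bounded out-degrees, the expectations in Theorem 1(b) and (c) sum to at least $c/T$, where $c$ also depends on the degree bound. See Appendix A.4.

## 3 Membership Recovery

**Condition 4 (Group Sizes).** Every true group has at least $c_\pi N$ nodes, where $c_\pi>0$.

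### 3.1 Exponential Rates with an Over-specified $G$

Let $\varphi(K)$ be the fraction of nodes that follow some node of in-degree greater than $K$. We take $p=1$, which by Remark 1 is the case covered by ZXF.

**Theorem 3.** *Assume Conditions 1–4, $p=1$ and $G\ge G_0$. Put $b=2G+8$. For $1\le K\le T/n_{\max}^b$,*

$$E\hat\varrho_{NT}\le\frac CK\Big[\varphi(K)+\exp\Big\{-\frac{cT}{Kn_{\max}^b}\Big\}\Big].$$

The proof is given in Appendix A.4.

If all in-degrees are at most $K$ and $T\ge CKn_{\max}^b\log N$, then with probability at least $1-C/N$ no fitted group mixes two true groups. With bounded out-degrees, the error is $o(1/T)$ whenever the largest in-degree is $o(T)$. Theorem 2 with $n=G$ shows that this can fail for in-degrees of order $T$.

### 3.2 Consistent Selection of $G_0$ and Optimal Recovery

Hubs cause no such difficulty when $G=G_0$. The relevant sample size $T_*$ depends on how the groups differ.

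**Condition 5 (Group Identifiability).** One of the following holds.

(a) $|\nu_g^0-\nu_{g'}^0|\ge c_0$ for $g\ne g'$. In this case put $T_*=T$.

(b) $|\nu_g^0-\nu_{g'}^0|+|z_i^\top(\zeta_g^0-\zeta_{g'}^0)|\ge c_0$ for all $i$ and $g\neq g'$. Also, over every subset of a true group with at least $c_\pi N/(2G_0)$ nodes, the average of $z_iz_i^\top$ has least eigenvalue at least $\tau>0$. In this case put $T_*=T/n_{\max}$.

For $\mathbb G\in[G_0]^N$, let $\mathrm{err}(\mathbb G)$ be its Hamming distance to $\mathbb G^0$, minimized over label permutations. Let $\hat Q_G$ be the minimum of $Q$ with $G$ groups. As in ZXF, $\hat G$ minimizes $\log\hat Q_G+\lambda_{NT}G$, here over $G\le G_{\max}$ with $G_{\max}\ge G_0$ fixed.

**Theorem 4.** *Assume Conditions 1–5.*

*(a) If $G=G_0$, then $N^{-1}E\,\mathrm{err}(\hat{\mathbb G})\le Ce^{-cT_*}$ on every network.*

*(b) If $\lambda_{NT}T\to\infty$ and $\lambda_{NT}T/T_*\to0$, then $P(\hat G=G_0)\to1$.*

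*(c) Let $8$ divide $N$ and let $1\le n\le N/4$. For each case of Condition 5 there is a family of Gaussian models with $G_0=2$ and $n_{\max}=n$, satisfying the conditions with absolute constants, on which every estimator $\tilde{\mathbb G}$ has $\max N^{-1}E\,\mathrm{err}(\tilde{\mathbb G})\ge e^{-T_*/4}/16$.*

The proof is given in Appendix A.5.

The penalty $\lambda_{NT}=\sqrt{T_*}/T$ works whenever $T_*\to\infty$. If $N\to\infty$ and $T_*\ge C\log N$, the fit with $\hat G$ groups recovers every label with probability tending to one. It is then a least squares fit with known memberships, so the refinement step of ZXF is not needed for oracle inference. Under Condition 5(a), $T\ge C\log N$ suffices even on the complete graph.

## 4 Concluding Remarks

Over-specification can turn an exponential membership error into a polynomial one, and Theorems 1 and 2 give its worst-case order. Several questions remain. The membership lower bound is proved only for $G\ge33$, and the sharpness of $r_{NT}$ only for $p=1$. We do not claim that the power $b$ in Theorem 3 is optimal. Finally, as in Theorem 1 of ZXF, our results concern the global minimizer and not the output of a particular algorithm.

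## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS* 24.

Andreou, P., Baek, C. and Pipiras, V. (2027). Homogeneity fusion for sparse grouped network VAR models. arXiv:2612.49976.

Fang, G., Xu, G., Xu, H., Zhu, X. and Guan, Y. (2020). Group network Hawkes process. arXiv:2002.08521.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Liu, R., Shang, Z., Zhang, Y. and Zhou, Q. (2020). Identification and estimation in panel models with overspecified number of groups. *J. Econometrics* 215.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

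Ren, Y., Zhu, X., Xu, G. and Ma, Y. (2024). Multi-relational network autoregression model with latent group structures. arXiv:2406.03296.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.

Zhu, X., Pan, R., Li, G., Liu, Y. and Wang, H. (2017). Network vector autoregression. *Ann. Statist.* 45.

Zhu, X., Xu, G. and Fan, J. (2022). Simultaneous estimation and group identification for network vector autoregressive model with heterogeneous nodes. arXiv:2209.12229.

## Appendix: Technical Proofs

### A.1 Preliminary Lemmas

A *candidate* is any admissible $(\theta,\beta,\mathbb G)$. For a candidate, let $\Delta=B-B^0$ have rows $\Delta_i^\top$, and put $d_i=\mu_i-\mu_i^0$. Define

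$$f_{it}=\Delta_i^\top y_{t-1}+d_i,\qquad F_i=\sum_{t=1}^T(f_{it}^2-2\varepsilon_{it}f_{it}),\qquad \ell_i=\|\Delta_i\|^2+d_i^2/n_i.$$

Write $\|f_i\|^2=\sum_tf_{it}^2$, and let $F$, $\ell$ and $\|f\|^2$ be the sums over $i$. Then $Q=Q^0+F/(NT)$, where $Q^0=(NT)^{-1}\sum_{i,t}\varepsilon_{it}^2$. Hats denote values at the estimator. For $G\ge G_0$ the truth is a candidate, so $\hat F\le0$.

Put $\bar w_{ij}=w_{ij}+I(j=i)$. Every candidate has $|\Delta_{ij}|\le2R\bar w_{ij}$, $|d_i|\le C$ and $\ell_i\le C$. Finally, let

$$H_i=\sum_j\bar w_{ij}\max_{\xi,\xi'}\Big|\frac1T\sum_{t=1}^T(\xi_t\xi_t'-E\xi_t\xi_t')\Big|,$$

where $\xi_t,\xi'_t$ range over the four sequences $1,\ \varepsilon_{it},\ \varepsilon_{i(t-1)},\ Y_{j(t-1)}$. Lemmas 1–3 assume Conditions 1–3.

**Lemma 1.** *We have $EY_{jt}^2\le C$ and $\|H_i\|_{L^q}\le C(\sqrt{q/T}+q/T)$ for $q\ge1$. Hence $P(H_i>x)\le Ce^{-cT\min(x,x^2)}$.*

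*Proof.* Each row of $(B^0)^k$ has $\ell_1$ norm, and hence Euclidean norm, at most $\rho^k$. Thus $|EY_{jt}|\le C$. Each of the four sequences is a bounded constant plus a combination of terms $u^\top\varepsilon_{t-k}$ with $\|u\|=1$, whose absolute coefficients sum to at most $1/(1-\rho)$.

For unit $u,v$, the products $(u^\top\varepsilon_{t-k})(v^\top\varepsilon_{t-l})$ are uniformly sub-exponential. They are independent over $t$ if $k=l$. Otherwise they are independent within each parity class of $\lfloor t/|k-l|\rfloor$. By Bernstein's inequality, their centered sum has $L^q$ norm at most $C(\sqrt{qT}+q)$. The same holds for the linear terms. Minkowski's inequality gives the moment bound, and Markov's inequality gives the tail. ∎

**Lemma 2.** *There are a constant $\kappa\in(0,1]$ and variables $V_i\ge0$ with $P(V_i>x)\le Ce^{-cx}$ such that every candidate satisfies*

$$\|f_i\|^2\ge4\kappa T\ell_i-V_i.$$

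*Proof.* Since $\ell_i\le C$, we may take $V_i=CT$ on any event of probability at most $Ce^{-cT}$. We therefore work on $\{H_i\le1\}$. The constant $c_1$ is chosen below.

*Case 1: $n_i\le c_1T$.* For $u=(v,v_0)$, with $v$ supported on $\mathcal N_i\cup\{i\}$, define the seminorm

$$\phi(u)=\Big\{\sum_t(v^\top y_{t-1}+\sqrt{n_i}\,v_0)^2\Big\}^{1/2}.$$

At $u=(\Delta_i,d_i/\sqrt{n_i})$ we have $\phi(u)=\|f_i\|$ and $\|u\|^2=\ell_i$. As $H_i\le1$, we have $\sum_t\sum_{j\in\mathcal N_i\cup\{i\}}Y_{j(t-1)}^2\le Cn_iT$. Consequently

$$\sqrt{n_iT}\,(|v_0|-C\|v\|)\le\phi(u)\le C\sqrt{n_iT}\,\|u\|.\tag{A.1}$$

Fix a unit vector $u$. If $\|v\|\le c_2$ for a small constant $c_2$, then (A.1) gives $\phi(u)\ge\sqrt T/2$. Suppose $\|v\|>c_2$. Given the innovations up to time $t-2$, the $t$-th term in $\phi^2$ is $X^2$, where $X$ is $v^\top\varepsilon_{t-1}$ plus a constant. Whatever that constant is, $EX^2\ge\sigma^2c_2^2$ and $EX^4\le C(EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge\sigma^2c_2^2/2$ with conditional probability at least some $p_0>0$. The number of such $t$ therefore stochastically dominates a Binomial$(T,p_0)$ variable. In both situations,

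$$P\{\phi(u)<c_3\sqrt T,\ H_i\le1\}\le e^{-c_4T}.$$

There are at most $G^{n_i}$ labelings of $\mathcal N_i$. Given one, $\Delta_{ij}$ depends on $j\in\mathcal N_i$ only through $(g_j,g_j^0)$, so $u$ lies in a subspace of dimension at most $GG_0+2$. Cover the unit spheres of these subspaces by nets of mesh $c/\sqrt{n_i}$. The nets have at most $G^{n_i}(C\sqrt{n_i})^{GG_0+2}\le e^{C_1n_i}$ points in total.

Take $c_1=c_4/(2C_1)$. By a union bound and (A.1), outside probability $e^{-c_4T/2}$ we have $\phi\ge c_3\sqrt T/2$ on all these spheres. On that event take $V_i=0$.

*Case 2: $n_i>c_1T$.* Here $\ell_i\le\Delta_{ii}^2+C/T$. Since $E\varepsilon_{i(t-1)}Y_{j(t-1)}=\sigma^2I(j=i)$,

$$\Big|T^{-1}\sum_t\varepsilon_{i(t-1)}f_{it}-\sigma^2\Delta_{ii}\Big|\le CH_i.$$

Also $\sum_t\varepsilon_{i(t-1)}^2\le(\sigma^2+1)T$. Cauchy–Schwarz gives $T\ell_i\le C\|f_i\|^2+C(1+TH_i^2)$. Take $V_i=C(1+TH_i^2)$ on $\{H_i\le1\}$ and apply Lemma 1. ∎

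**Lemma 3.** *For $\mathbb G\in[G]^N$ and $0<\lambda\le T$, there is $U_\lambda(\mathbb G)\ge0$ with $P\{U_\lambda(\mathbb G)>x\}\le C(NT/\lambda)e^{-cx}$ such that all candidates with labels $\mathbb G$ satisfy*

$$F\ge\tfrac12\|f\|^2-\lambda\ell-U_\lambda(\mathbb G).$$

*Proof.* For fixed $\mathbb G$, the pairs $(\Delta,d)$ span a nonrandom space of dimension at most $G(G+p+1)+1$. Choose coordinates $\alpha$ on it with $\ell=\|\alpha\|^2$, and write $f_{it}=x_{it}^\top\alpha$. Let $S=\sum_{i,t}\varepsilon_{it}x_{it}$ and $A=\sum_{i,t}x_{it}x_{it}^\top$. Completing the square proves the inequality with $U_\lambda=2S^\top(A+2\lambda I)^{-1}S$.

Order the observations by time and then by node. The regressors are then predictable, and the errors are conditionally $\sigma_1$-sub-Gaussian. In this setting, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-e^{-x}$,

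$$S^\top(A+2\lambda I)^{-1}S\le\sigma_1^2\big[\log\det\{I+A/(2\lambda)\}+2x\big].$$

Every element of the space has $Ef_{it}^2\le Cn_i\ell_i$, so $E\operatorname{tr}A\le CNT$. Thus $\operatorname{tr}A\le CNTe^x$ outside probability $e^{-x}$. Hence $U_\lambda\le C\{\log(2NT/\lambda)+x\}$ outside probability $2e^{-x}$, which gives the stated tail. ∎

Define $\Xi$ by $N\Xi=\frac12\sum_iV_i+\max_{\mathbb G}U_{\kappa T}(\mathbb G)$. Lemmas 2 and 3 give, for all candidates simultaneously,

$$F\ge\kappa T\ell-N\Xi,\qquad P(\Xi>x)\le Ce^{-cx}.\tag{A.2}$$

For the tail, apply Jensen's inequality to $\exp(cN^{-1}\sum_iV_i)$ and a union bound to the $G^N$ labelings. No independence across nodes is needed.

### A.2 Proof of Theorem 1

By (A.2) and $\hat F\le0$, we have $\hat\ell/N\le\Xi/(\kappa T)$. This proves (b), because the momentum errors form the diagonal of $\hat\Delta$.

For (c), consider the nodes with $(\hat g_i,g_i^0)=(h,g)$. Apply the definition of $\psi(m)$ in the direction of $\hat\zeta_h-\zeta_g^0$. All but $N\psi(m)$ of these nodes satisfy $\|\hat\zeta_h-\zeta_g^0\|^2\le m\hat d_i^2/n_i\le m\hat\ell_i$. Each remaining node contributes at most $4pR^2$. Summing over $(h,g)$ bounds the error by $m\hat\ell/N+C\psi(m)$. Take expectations and minimize over $m$.

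For (a), let $\pi(h)$ index a true $\theta_g^0$ nearest to $\hat\theta_h$. By Condition 2(b),

$$\pi(\hat g_i)\ne g_i^0\quad\Longrightarrow\quad\|\hat\theta_{\hat g_i}-\theta^0_{g_i^0}\|^2\ge c_0/4.\tag{A.3}$$

Taking $\chi=\pi$, the first claim follows from (b) and (c). For the second, define $\pi$ by the nearest momentum parameter and use only (b). ∎

### A.3 Proof of Theorem 2

Call $-F_i$ the *gain* at node $i$. Put $k=G-1$. For $Z\sim N(0,I_k)$, define

$$q(m)=\max_{\alpha_1,\dots,\alpha_m\in\mathbb R^k}E\max_h(2\alpha_h^\top Z-\|\alpha_h\|^2)=k-\min_{\alpha_1,\dots,\alpha_m}E\min_h\|Z-\alpha_h\|^2.$$

The optimum exists, since every law with a finite second moment has an optimal $m$-point quantizer (Graf and Luschgy, 2000, Theorem 4.12). Adding a new point strictly reduces the distance on a neighborhood of that point, so $q(k)>q(k-1)$. The 32 points $\{\pm\sqrt{2/\pi}\}^5$ give $q(k)\ge10/\pi>3$. Set

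$$q_*=\max\{q(k-1),3\},\qquad\gamma=\{q(k)-q_*\}/7>0.$$

Let $\varepsilon_0,\dots,\varepsilon_T$ be independent standard normals. For $\nu\in\mathbb R$ and $u\in\mathbb R^T$, put $\Gamma(\nu,u)=\sum_{t=1}^T(2\varepsilon_tf_t-f_t^2)$ with $f_t=\nu\varepsilon_{t-1}+u_t$. Successive conditioning gives

$$Ee^{\Gamma(\nu,u)/2}=1.\tag{A.4}$$

**Lemma 4.** *There is $\vartheta\in(0,1/4]$ such that, for all large $T$,*

$$E\exp\{\vartheta\max_h\Gamma(\nu_h,u_h)\}\le e^{\vartheta(q_*+\gamma)}$$

*for every nonempty, nonrandom list $(\nu_h,u_h)$ that has either (i) at most $k-1$ entries, or (ii) at most $k$ entries with all $u_h$ in one two-dimensional subspace.*

*Proof.* Otherwise there are violating lists of one type and one length along a sequence with $\vartheta\to0$ and $T\to\infty$. Let $O$ have orthonormal columns whose span contains the $u_h$, with $k-1$ columns in case (i) and two in case (ii). Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)^\top$, let $\varepsilon_-$ be its lag, and put $X=(T^{-1/2}\varepsilon_-,O)$. Then

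$$\Gamma(\nu_h,u_h)=2\alpha_h^\top X^\top\varepsilon-\alpha_h^\top X^\top X\alpha_h,\qquad\alpha_h=(\sqrt T\nu_h,O^\top u_h).$$

Clearly $X^\top X\to I$ in probability. Also $X^\top\varepsilon$ converges in law to a standard normal vector $Z'$. Indeed, its first coordinate obeys the central limit theorem for 1-dependent sequences. Replacing $\varepsilon$ by $(I-OO^\top)\varepsilon$ makes that coordinate independent of $O^\top\varepsilon$. The replacement changes it by $T^{-1/2}$ times a Gaussian quadratic form of bounded rank and norm, which is $o_p(1)$.

Pass to a subsequence on which each $\alpha_h$ converges or diverges in norm. In the latter case its gain tends to $-\infty$ in probability. So $\Gamma_{\max}=\max_h\Gamma(\nu_h,u_h)$ converges in law to $\Gamma_\infty=\max_h(2\alpha_h^\top Z'-\|\alpha_h\|^2)$, taken over the finite limits, with $\max\emptyset=-\infty$. Its mean is at most $q(k-1)$ in case (i), and at most $E\|Z'\|^2=3$ in case (ii).

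The variables $(e^{\vartheta\Gamma_{\max}}-1)/\vartheta$ have the same limit. Their positive parts are at most $4e^{\Gamma_{\max}/4}$, which is bounded in $L^2$ by (A.4). The reverse Fatou lemma and $\log x\le x-1$ now give $\limsup\vartheta^{-1}\log Ee^{\vartheta\Gamma_{\max}}\le E\Gamma_\infty\le q_*$. This is a contradiction. ∎

**The model.** Take standard normal noise, $R=2$, and

$$\nu_1^0=\nu_2^0=0,\qquad\zeta_1^0=1,\quad\zeta_2^0=\tfrac12,\qquad\beta^0_{1g}=0,\quad\beta_{2g}^0=\tfrac12\quad(g=1,2).\tag{A.5}$$

For a small constant $\delta>0$, let $M=\lfloor\delta Nn/T\rfloor$. The network has three kinds of nodes.

- *Cycle nodes* form $\lceil\delta N\rceil$ directed 4-cycles with labels $1,1,2,2$. They supply the required node and edge proportions.
- *Hubs* belong to group 2 and form $M$ blocks of $k$ hubs. List the group-1 cycle nodes cyclically, and let each hub in turn follow the next $n$ of them. For large $N$, hubs in one block follow disjoint sets.
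- *Leaves* are all remaining nodes and belong to group 1. They are spread evenly over the blocks, and each follows the $k$ hubs of its block.

For large $N$, there are at most $(k+5)\delta N$ non-leaves, and each block has at most $2N/M$ leaves. All in-degrees are $O(T)$, and nobody follows a leaf. Every group-1 node has $Y_{it}=1+\varepsilon_{it}$. Within a block, the hub values are i.i.d. $N(1,\varsigma^2)$ over hubs and times, with $\varsigma^2=1+1/(4n)$. In Steps 1–3, $C$ does not depend on $\delta$.

**Step 1: mislabeling the hubs gives a large gain.** Let $\alpha_1,\dots,\alpha_k$ attain $q(k)$. Give label $G$ the parameters $\nu_G=0$ and $\zeta_G=\beta_{Gh}=1/2$ for all $h$. For $h,r\le k$, set

$$\nu_h=\beta_{hG}=0,\qquad\beta_{hr}=\frac{k\alpha_{hr}}{\varsigma\sqrt T},\qquad\zeta_h=1-\sum_{r=1}^k\frac{\alpha_{hr}}{\varsigma\sqrt T}.$$

Give the $r$-th hub of each block label $r$. Give cycle nodes of groups 1 and 2 the labels $1$ and $G$. Give each leaf its best label in $[k]$.

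A leaf with label $h$ has $f_{it}=T^{-1/2}\alpha_h^\top x_t$, where $x_t\sim N(0,I_k)$ collects the standardized lagged values of its hubs. With $J=T^{-1}\sum_tx_tx_t^\top$, its gain is $\max_h(2\alpha_h^\top J^{1/2}Z_i-\alpha_h^\top J\alpha_h)$. Given the non-leaves, the $Z_i$ are i.i.d. $N(0,I_k)$. Since $E\|J-I\|^2=O(1/T)$ in every block, the average leaf gain tends to $q(k)$ in probability.

A cycle node has $E\|f_i\|^2\le C$. For a hub, $f_{it}$ is $-1/2$ times the average of $n$ lagged innovations, plus a term of $L^2$ norm $O(T^{-1/2})$. So a hub has $E\|f_i\|^2\le CT/n$. Over all non-leaves, $E\sum_i\|f_i\|^2\le C\delta N$, and the martingale term $\sum_{i,t}\varepsilon_{it}f_{it}$ is $O_p(\sqrt N)$. The estimator does at least as well as this candidate. For small $\delta$, Markov's inequality thus gives, with probability at least $0.9-o(1)$,

$$-\hat F\ge N\{q(k)-\gamma\}=N(q_*+6\gamma).\tag{A.6}$$

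**Step 2: the non-leaves gain little.** They form a GNAR model on their own. Apply (A.2) to it. The supremum of their total gain over all candidates has mean at most $C\delta N$. For small $\delta$, it is at most $\gamma N$ with probability at least $0.9$.

**Step 3: nearly correct labels give a smaller leaf gain.** Consider a candidate with at most $\eta M$ errors under some $\chi:[G]\to[2]$, where $\eta>0$ is small. The map $\chi$ is onto, since otherwise all hubs or all leaves would be errors. Let $\mathcal E$ contain the leaves that are errors or follow an error. Then $|\mathcal E|\le2\eta N$.

Round all parameters to a grid of mesh $1/(NT)$. Uniformly over candidates, this changes the total leaf gain by at most

$$\frac C{NT}\sum_{i,t}\Big(1+\varepsilon_{it}^2+\sum_j\bar w_{ij}Y_{j(t-1)}^2\Big)=O_p(1).$$

Call the rounded parameters, the hub labels, $\chi$ and $\mathcal E$ a *configuration*. The logarithm of the number of configurations is at most

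$$o(N)+k\delta N\log G+2\eta N\log\{e/(2\eta)\}.\tag{A.7}$$

Fix a configuration and condition on the non-leaf series. Under label $h$, a leaf's gain has the form $\Gamma(\nu_h,u_h)$ in its own innovations. Let $X_i$ be its maximum over $h\in\chi^{-1}(1)$ if $i\notin\mathcal E$, and over $h\in[G]$ if $i\in\mathcal E$. The $X_i$ are conditionally independent and bound the leaf gains.

For $i\notin\mathcal E$, Lemma 4 applies. If $|\chi^{-1}(1)|\le k-1$, we are in case (i). Otherwise $\chi^{-1}(2)$ is a single label, carried by all the hubs of $i$. Then each $u_h$ is a combination of the constant vector and the lagged hub average, which is case (ii). For $i\in\mathcal E$, (A.4) and Jensen's inequality give $Ee^{\vartheta X_i}\le G^{2\vartheta}$. If $4\eta\log G\le\gamma$, Chernoff's bound yields

$$P\Big\{\sum_iX_i>N(q_*+3\gamma)\Big\}\le e^{-\vartheta\gamma N}.$$

Choose $\delta$ and $\eta$ so that (A.7) is eventually at most $\vartheta\gamma N/2$. With probability tending to one, every candidate with at most $\eta M$ errors then has leaf gain at most $N(q_*+4\gamma)$.

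**Step 4: conclusion.** By Steps 2 and 3, such candidates have total gain at most $N(q_*+5\gamma)$, which is less than (A.6). So $\hat\varrho_{NT}>\eta M/N\ge cn/T$ with probability at least $0.8-o(1)$. Matching labels to the nearest true intercept gives $\hat\varrho_{NT}\le16N^{-1}\sum_i|\hat\zeta_{\hat g_i}-\zeta^0_{g_i^0}|^2$. This proves the third inequality.

On the same event, the estimator's leaf gain is at least $3N$. For a leaf $i$, let $\bar\varepsilon_i$ be the time average of its innovations. Let $S_i$ have entries $\sum_t\varepsilon_{it}(Y_{j(t-1)}-\bar Y_j)$ for $j\in\mathcal N_i\cup\{i\}$, where $\bar Y_j$ averages the lagged series. Splitting $f_i$ into its time average and the remainder gives

$$-\hat F_i\le T\bar\varepsilon_i^2+2\|\hat\Delta_i\|\,\|S_i\|.$$

Here $E\|S_i\|^2\le CT$, since a leaf follows only $k$ nodes. With probability at least $0.9-o(1)$, the sums over leaves satisfy $\sum_iT\bar\varepsilon_i^2\le2N$ and $\sum_i\|S_i\|^2\le CNT$. Then $N\le C\|\hat\Delta\|_F\sqrt{NT}$, which is the second inequality. All three hold together with probability at least $0.7-o(1)$. ∎

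### A.4 Proofs of Theorem 3 and Remark 2

Write $n=n_{\max}$. For a candidate, let $s_i$ be the largest of $|d_i|$ and the ratios $|\Delta_{ij}|/\bar w_{ij}$ with $\bar w_{ij}>0$. Then $s_i\le2R$, $\ell_i\ge s_i^2/n^2$, and

$$\|f_i\|^2\le Ts_i^2(C+3H_i),\qquad\Big|\sum_t\varepsilon_{it}f_{it}\Big|\le2Ts_iH_i.\tag{A.8}$$

Put $W_i=V_i/T+Cn^2H_i^2$. Lemma 2 and Young's inequality give, for all candidates,

$$c_5s_i^2/n^2-W_i\le F_i/T\le C_5s_i^2+W_i.\tag{A.9}$$

By Lemmas 1 and 2 and Cauchy–Schwarz, for $0<x\le1$,

$$E(W_i-x)_+\le\|W_i\|_{L^2}P(W_i>x)^{1/2}\le C(n^2/T)e^{-cTx/n^2}.\tag{A.10}$$

Let $\pi$ be the map in (A.3), and put $\mathcal S=\{i:\pi(\hat g_i)\ne g_i^0\}$. Then $N\hat\varrho_{NT}\le|\mathcal S|$. Each $i\in\mathcal S$ has $\hat s_i^2\ge c_0/8$ and $\hat\ell_i\ge c_0/(4n)$. If $\pi$ is not onto, then $|\mathcal S|\ge c_\pi N$, and (A.2) forces $\Xi\ge cT/n$. This has probability at most $Ce^{-cT/n}$. Suppose now that $\pi$ is onto.

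**A competing candidate.** For a small constant $\eta\in(0,1)$, set $\delta_r=K^{-1/2}(\eta/n)^r$ for $0\le r\le G+3$. Each label $h$ has $G+2$ parameter errors:

$$|\hat\nu_h-\nu^0_{\pi(h)}|,\qquad|\hat\zeta_h-\zeta^0_{\pi(h)}|,\qquad|\hat\beta_{hh'}-\beta^0_{\pi(h)\pi(h')}|\quad(h'\in[G]).$$

One of the $G+3$ intervals $(\delta_{r+1},\delta_r]$ contains none of them. Call its index $r(h)$. Reset each parameter whose error exceeds $\delta_{r(h)}$ to the corresponding true value. Then move each $i\in\mathcal S$ to a label in $\pi^{-1}(g_i^0)$. Mark this candidate by a tilde. All its labels are correct under $\pi$, so $\tilde s_i\le\delta_{r(\tilde g_i)+1}\le\delta_1$.

**Comparison of the losses.** With $W_i'=2(W_i-\delta_{G+3}^2)_+$, inequality (A.9) gives

$$(\hat F_i-\tilde F_i)/T\ge c_5\hat s_i^2/n^2-(C_5+2)\delta^2_{r(\tilde g_i)+1}-W_i'.\tag{A.11}$$

Consider a node that is outside $\mathcal S$ and follows no member of $\mathcal S$. Either its equation is unchanged, or it used a parameter that was reset. In the latter case $\hat s_i/n>\delta_{r(\tilde g_i)+1}/\eta$. If $\eta^2\le c_5/(C_5+2)$, the left side of (A.11) is at least $-W_i'$ in both cases.

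At most $2K|\mathcal S|+N\varphi(K)$ other nodes remain. Summing over all nodes and using $\hat F\le\tilde F$,

$$0\ge\frac{c_5c_0}{8n^2}|\mathcal S|-\frac{(C_5+2)\eta^2}{Kn^2}\{2K|\mathcal S|+N\varphi(K)\}-\sum_iW_i'.$$

For small $\eta$, this yields $|\mathcal S|\le CN\varphi(K)/K+Cn^2\sum_iW_i'$. Since $\delta_{G+3}^2/n^2=\eta^{2G+6}/(Kn^b)$, (A.10) gives

$$E\hat\varrho_{NT}\le C\varphi(K)/K+C(n^4/T)e^{-cT/(Kn^b)}+Ce^{-cT/n}.$$

Finally, $e^{-cT/n}\le C(n/T)e^{-cT/(2n)}$ and $n^4/T\le1/K$. This proves Theorem 3. ∎

**Proof of Remark 2.** Copy the parameters of the largest true group, including its row and column of $\beta^0$, to a spare label. Shift that label's intercept by $u=\pm c/\sqrt T$, with the sign chosen to stay in $[-R,R]$. Let each member of the group take the better of the two labels. No other equation changes.

By the fourth-moment bound, $E|\sum_t\varepsilon_{it}|\ge c'\sqrt T$. Each member therefore has expected gain at least $|u|E|\sum_t\varepsilon_{it}|-Tu^2$, which exceeds a positive constant for small $c$. By (A.8) and Lemma 1,

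$$cN\le E(-\hat F)\le4T\,E\sum_i\hat s_iH_i\le C\sqrt{NT}\Big(E\sum_i\hat s_i^2\Big)^{1/2}.$$

The claim follows from $\hat s_i^2\le n^2\|\hat\Delta_i\|^2+\hat d_i^2$. ∎

### A.5 Proof of Theorem 4

**Part (a).** For $\theta=(\nu,\zeta)$, put $|\theta|_i=|\nu|$ under Condition 5(a), and $|\theta|_i=|\nu|+|z_i^\top\zeta|$ under Condition 5(b). Call node $i$ *misfit* if $|\theta_{g_i}-\theta^0_{g_i^0}|_i\ge c_6$, for a small constant $c_6$. A misfit node has $4\kappa T\ell_i\ge2c_7T_*$ for some constant $c_7>0$.

We claim that every candidate with $G_0$ labels has at least $c_\pi\mathrm{err}(\mathbb G)/2$ misfit nodes. We may suppose that it has fewer than $c_\pi N/2$. Each true group $g$ then has at least $c_\pi N/(2G_0)$ nodes that are not misfit and share one label $h(g)$. It follows that $|\theta_{h(g)}-\theta_g^0|_i\le Cc_6\le c_0/4$ for all $i$; in case (b) this uses the eigenvalue bound. By the separation in Condition 5, $h$ is a permutation, and every node with $g_i\ne h(g_i^0)$ is misfit. This proves the claim.

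Let $L=\#\{i:V_i>c_7T_*\}$, so that $EL\le CNe^{-cT_*}$. Lemma 2 and Lemma 3 with $\lambda=1/N$ give

$$F\ge\tfrac12c_7T_*\{c_\pi\mathrm{err}(\mathbb G)/2-L\}-C-U_{1/N}(\mathbb G).\tag{A.12}$$

If $\mathrm{err}(\hat{\mathbb G})=s\ge\max(1,4L/c_\pi)$, then $U_{1/N}(\hat{\mathbb G})\ge cT_*s-C$. At most $G_0!(eNG_0/s)^s$ labelings have $s$ errors. So this event has probability at most

$$C(eNG_0/s)^sN^2Te^{-cT_*s}\le(s_0/s)^{4s},\qquad s_0=CNe^{-c'T_*}.$$

The last step uses $T\le NT_*$ and $N\le(eN/s)^s$. Therefore

$$E\,\mathrm{err}(\hat{\mathbb G})\le\frac{4EL}{c_\pi}+2s_0+\sum_{s>2s_0}s(s_0/s)^{4s}\le\frac{4EL}{c_\pi}+3s_0\le CNe^{-cT_*}.$$

**Part (b).** The assumptions force $T_*\to\infty$, and so $Q^0\to\sigma^2$ in probability. For $G\ge G_0$, (A.2) gives $\hat Q_G=Q^0+O_p(1/T)$. Since $\lambda_{NT}T\to\infty$, each $G>G_0$ is rejected with probability tending to one.

A candidate with $G<G_0$ labels is also a candidate with $G_0$ labels, with $\mathrm{err}(\mathbb G)\ge c_\pi N$. In (A.12), $L=o_p(N)$ and $\max_{\mathbb G}U_{1/N}(\mathbb G)=O_p(N+\log T)=o_p(NT_*)$. With probability tending to one, $\hat Q_G\ge Q^0+cT_*/T$, whereas $\hat Q_{G_0}\le Q^0$. Hence $\log\hat Q_G-\log\hat Q_{G_0}\ge cT_*/T$, which dominates $\lambda_{NT}$.

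**Part (c).** Place $N/2$ nodes in directed 4-cycles with labels $1,1,2,2$. The other $N/2$ nodes, called test nodes, all follow the same $n$ group-1 cycle nodes. The family consists of all labelings of the test nodes, with standard normal noise. For Condition 5(b), use the parameters (A.5). For Condition 5(a), use $\beta^0=0$, $\zeta^0=0$, $\nu_1^0=0$ and $\nu_2^0=1/2$.

Reveal the complete paths of the cycle nodes, which can only help an estimator. The test series are then conditionally independent. Consider the laws under labels 1 and 2 for one test node, with all other labels fixed. Under (A.5), their Kullback–Leibler divergence is $(T+1)/(8n)$. In the other model it is

$$T/8+\mathrm{KL}\{N(0,1),N(0,4/3)\}\le(T+1)/8.$$

In both cases it is at most $T_*/4$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. So, under independent uniform test labels, any rule errs on each test node with probability at least $e^{-T_*/4}/4$.

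Permute the labels of $\tilde{\mathbb G}$ so that it agrees with at least half of the known cycle labels. Let $D\le N/2$ be its number of errors on the test nodes, so that $ED\ge Ne^{-T_*/4}/8$. The other permutation makes at least $N/4$ errors. Hence $\mathrm{err}(\tilde{\mathbb G})\ge\min(D,N/4)\ge D/2$, which gives the bound. ∎
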